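# An elementary proof that the handicap of a sufficient matrix can be exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** De Klerk and E.-Nagy showed that a sufficient matrix with entries in $\{-1,0,1\}$ can have a handicap that is exponential in its order. Their argument uses principal pivoting, two structural theorems on the handicap, and Väliaho's formula for $2\times2$ matrices. We prove their theorem from the definition of the handicap alone. One test vector gives the lower bound $2^{2n-8}-\frac14$ for their matrix of order $n\ge3$. One telescoping sum shows that the handicap is finite, and also recovers the known fact that this bound is its exact value.

**Keywords** Linear complementarity problem · Sufficient matrix · Handicap · Csizmadia matrix

**Mathematics Subject Classification** 90C33

## 1 Introduction

An instance of the linear complementarity problem (LCP) consists of a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$. It asks for a vector $x$ with

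$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

The analysis of interior point methods for (1) by Kojima et al. [6] rests on the following relaxation of positive semidefiniteness.

**Definition 1** For $\kappa\ge0$, the class $\mathcal P_*(\kappa)$ consists of the matrices $M\in\mathbb R^{n\times n}$ such that every $x\in\mathbb R^n$, with $y=Mx$, satisfies

$$(1+4\kappa)\sum_{i:\,x_iy_i>0}x_iy_i+\sum_{i:\,x_iy_i<0}x_iy_i\ \ge\ 0. \tag{2}$$

The *handicap* $\hat\kappa(M)$ is the infimum of the admissible values of $\kappa$. We call $M$ *sufficient* if $\hat\kappa(M)<\infty$.

The classical iteration bound for these methods is $O((1+\kappa)\sqrt n\,L(M,q))$, where $\kappa\ge\hat\kappa(M)$ and $L(M,q)$ is the bit size of the data. The main result of de Klerk and E.-Nagy [2, Sect. 3] is that this bound is not polynomial in the input size. They prove that the *Csizmadia matrix*

$$C_n=\begin{pmatrix}1&0&\cdots&0\\-1&1&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\-1&\cdots&-1&1\end{pmatrix}\in\mathbb Z^{n\times n} \tag{3}$$

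is sufficient and satisfies $\hat\kappa(C_n)\ge2^{2n-8}-\frac14$.

In this note we give a short proof of that result, with equality, for every $n\ge3$. The statement is known; the contribution is the proof, which uses nothing beyond (2). The semidefinite programming hierarchy and the other complexity results of [2] are not treated here.

### 1.1 Outline of the paper

Section 2 describes the earlier arguments and what we borrow from them. The theorem and its complete proof are in Sect. 3. In Sect. 4 we apply the same calculation to two other families of triangular matrices.

### 1.2 Notation

We write $x\circ y$ for the vector with entries $x_iy_i$, and $|x|$ for the vector with entries $|x_i|$. An integer $p$ has bit size $1+\lceil\log_2(|p|+1)\rceil$. The bit size $L(M)$ of an integer matrix is the sum of the bit sizes of its entries.

## 2 A review of earlier results

Sufficient matrices were introduced by Cottle, Pang and Venkateswaran [1] through a sign condition. That this condition is equivalent to a finite handicap was proved in [5, 6, 8]. We will not need the equivalence (see Remark 1).

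The proof in [2] computes a principal pivotal transform of $C_n$ by inverting $C_{n-1}$, and then invokes four results:

1. a $\mathcal P$-matrix, that is, a matrix whose principal minors are all positive, has a finite handicap [6];
2. principal pivoting preserves the handicap [5, 6];
3. passing to a principal submatrix does not increase the handicap [5, 6];
4. the handicap of a $2\times2$ sufficient matrix is given by a closed formula [9].

E.-Nagy, Illés, Povh, Varga and Žerovnik [3] later showed that the bound of [2] is the exact value. Their proof was not available to us, so we cannot compare it with ours or exclude an overlap. More recently, E.-Nagy and Végh [4] proved that $\hat\kappa(M)\le2^{O(L(M))}$ for all sufficient integer matrices, as conjectured in [2].

Our proof needs neither the pivotal transform nor any of the results 1–4, but it owes three ideas to earlier work.

- The test vector is implicit in [2]. It is the worst vector for their $2\times2$ submatrix, written in the original coordinates.
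- Bounding the handicap through a nonnegative weighted sum of the products $x_iy_i$ is the idea of [2, Remark 3].
- A rescaling in [4, Sect. 1], justified there by diagonal dominance, shows that weights proportional to $4^{-i}$ give such a sum for $C_n$. This yields $1+4\hat\kappa(C_n)\le4^{n-1}$. We alter the first and last weights and telescope instead, which removes the surplus factor of $16$.

## 3 What is the handicap of $C_n$?

**Theorem 1** *For every $n\ge3$, the matrix $C_n$ is sufficient and*

$$1+4\hat\kappa(C_n)=4^{n-3},\qquad\text{that is,}\qquad\hat\kappa(C_n)=2^{2n-8}-\tfrac14 .$$

*Proof* For $x\in\mathbb R^n$, put $y=C_nx$ and $s_i=x_1+\dots+x_{i-1}$, so that $y_i=x_i-s_i$.

*Lower bound.* Take

$$x=(1,\,1,\,2,\,4,\,\dots,\,2^{n-3},\,2^{n-3}),$$

that is, $x_1=1$, $x_i=2^{i-2}$ for $1<i<n$, and $x_n=2^{n-3}$. Then $s_i=2^{i-2}$ for all $i\ge2$, and hence

$$x\circ y=(1,\,0,\,\dots,\,0,\,-4^{n-3}).$$

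So (2) forces $1+4\kappa\ge4^{n-3}$.

*Upper bound.* Let $x$ be arbitrary. Since $y_1=x_1=s_2$, $\;s_i=x_i-y_i$ and $s_{i+1}=2x_i-y_i$, expanding the squares gives

$$\begin{aligned}
4x_1y_1&=4s_2^2,\\
4x_iy_i&=s_{i+1}^2-4s_i^2+3y_i^2\qquad(1<i<n),\\
4x_ny_n&=(x_n+y_n)^2-s_n^2 .
\end{aligned}$$

Multiply the $i$th equation by $d_i$, where $d_1=4^{n-3}$, $d_i=4^{n-1-i}$ for $1<i<n$, and $d_n=1$. On adding the equations, every $s_i^2$ cancels, and we are left with

$$4\sum_{i=1}^nd_i\,x_iy_i=(x_n+y_n)^2+3\sum_{i=2}^{n-1}d_i\,y_i^2\ \ge\ 0. \tag{4}$$

All the weights lie in $[1,4^{n-3}]$, so

$$4^{n-3}\sum_{i:\,x_iy_i>0}x_iy_i+\sum_{i:\,x_iy_i<0}x_iy_i\ \ge\ \sum_{i=1}^nd_i\,x_iy_i\ \ge\ 0. \tag{5}$$

This is (2) with $1+4\kappa=4^{n-3}$. $\square$

For $n=6$ the theorem gives $15.75$, the value computed numerically in [2, Table 2].

**Corollary 1** *For $n\ge4$, the sufficient matrix $C_n$ has entries in $\{-1,0,1\}$, and its bit size $L$ satisfies*

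$$\hat\kappa(C_n)\ \ge\ 2^{\sqrt{2L}-9}.$$

*In particular, $\hat\kappa(C_n)=\Omega(2^{\sqrt L})$, and no polynomial in the bit size bounds the handicap of all sufficient matrices.*

*Proof* Each entry takes at most two bits, so $2n\ge\sqrt{2L}$. For $n\ge4$ we have $2^{2n-8}-\frac14\ge2^{2n-9}$. $\square$

**Remark 1** The matrix $C_n$ is a $\mathcal P$-matrix, since its principal submatrices are triangular with unit diagonal. The sign condition of [1] can also be checked directly. It requires that $x\circ Mx\le0$ implies $x\circ Mx=0$, and likewise for $M^T$. If $x\ne0$, then $x_i(C_nx)_i=x_i^2>0$ at the first nonzero coordinate of $x$, and $x_j(C_n^Tx)_j=x_j^2>0$ at the last one. So the condition holds.

**Remark 2** For $M=C_n$ and $q\in\{-1,0,1\}^n$, the input has $O(n^2)$ bits, while the iteration bound in Sect. 1 is exponential in $n$. The same is true of the recent bound of Ma, Végh and Vladu [7], which depends on $\sqrt{1+\hat\kappa(M)}$. This concerns the bounds only, since a triangular LCP with unit diagonal can be solved by forward substitution.

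## 4 Other triangular matrices

### 4.1 Bounded entries

Identity (4) also shows that no triangular matrix with unit diagonal and entries in $[-1,1]$ has a larger handicap than $C_n$. The argument is the standard one of passing to a comparison matrix.

**Corollary 2** *Let $n\ge3$, and let $M\in\mathbb R^{n\times n}$ be lower triangular, with $m_{ii}\ge1$ for all $i$ and $|m_{ij}|\le1$ for $j<i$. Then $\hat\kappa(M)\le\hat\kappa(C_n)$.*

*Proof* For all $x$ and $i$,

$$x_i(Mx)_i\ \ge\ x_i^2-|x_i|\sum_{j<i}|x_j|\ =\ |x_i|\,(C_n|x|)_i .$$

Applying (4) to $|x|$ gives $\sum_id_i\,x_i(Mx)_i\ge0$. Therefore (5) holds with $y=Mx$. $\square$

### 4.2 The two dimensional case

If large entries are allowed, exponential growth in the bit size already occurs for $n=2$. The value below is a special case of Väliaho's formula [9], and is used in [2] as an intermediate step. We derive it directly.

**Proposition 1** *For $a\ge1$, the matrix*

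$$M=\begin{pmatrix}1&0\\-2a&1\end{pmatrix}$$

*is sufficient and $1+4\hat\kappa(M)=a^2$. If $a=2^k$ for an integer $k\ge0$, then $\hat\kappa(M)=2^{2L(M)-18}-\frac14$.*

*Proof* Let $y=Mx$. The vector $x=(1,a)$ gives $x\circ y=(1,-a^2)$, so (2) forces $1+4\kappa\ge a^2$. For arbitrary $x$ we have $x_1y_1=x_1^2\ge0$ and

$$a^2x_1y_1+x_2y_2=(ax_1-x_2)^2\ge0,$$

which implies (2) with $1+4\kappa=a^2$. Finally, $L(M)=k+8$ when $a=2^k$. $\square$

Here the exponent is linear in the bit size, which matches the upper bound of [4] up to a constant factor in the exponent. Growth of this order also follows from the $3\times3$ example in [4, Proposition 1.6]. Theorem 1 shows that exponential growth in $n$ occurs without large entries.
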